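\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Contractibility versus universality in sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider least squares under a sparsity constraint and ask which topological features of its lower level sets persist as the level grows. For Gaussian measurements of a sparse signal we prove a dichotomy. Above an explicit number of measurements, the whole feasible set can be contracted to the signal while the sensing error grows by a factor of at most $1+o(1)$. Hence the homotopy and homology of the lower level sets die almost immediately, in all degrees at once. Below the same number, and for signals whose non-zero entries have equal magnitude, every finite filtration of simplicial complexes is a homotopy retract of the lower level sets, with lifetimes that do not depend on the dimension. The contraction comes from a continuous substitute for hard thresholding, in which vanishing entries pay for ties. The universal regime overlaps with the regime in which linear programming solves the problem.
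\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in compressed sensing is to find a sparse signal $x^*\in\R^n$ from the measurements $b=Ax^*$, where $A\in\R^{m\times n}$. Given a bound $s$ on the number $\|x\|_0$ of non-zero entries, this leads to the problem of \emph{sparse recovery}
\[
\mbox{SR}:\quad \min\ f(x)=\tfrac12\|Ax-b\|^2\quad\mbox{s.\,t.}\quad x\in\R^{n,s}=\{x\in\R^n \mid \|x\|_0\le s\}.
\]
Its global structure is recorded by the lower level sets
\[
M^a=\{x\in\R^{n,s}\mid f(x)\le a\}.
\]

A Morse theory for these sets is due to \citet{LS19,LS20}. The critical points are the M-stationary points of \citet{BKS16}, that is, the minimizers of $f$ on coordinate subspaces. When the level passes a nondegenerate one with $j$ non-zero entries, $\binom{n-j-1}{s-j}$ cells of dimension $s-j$ are attached. L\"ammel and Shikhman deduce a lower bound for the number of saddle points, and they propose the saddle structure as an explanation for the difficulty of SR. However, for generic data every support of size at most $s$ carries exactly one M-stationary point. The numbers of cells are therefore the same for all generic instances. What distinguishes instances is how the cells cancel and how long this takes.

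Other work concerns local methods. \citet{BE13} introduced $L$-stationary points and CW-minima. The former are the fixed points of the iterative hard thresholding method of \citet{BD08}. For Gaussian matrices, \citet{CT15} give a region of parameters in which $x^*$ is the only fixed point. \citet{GZ17} show that local search by swaps succeeds once $m$ is a large multiple of $s\ln n$, and \citet{CSZ24} find the order of the threshold for low-temperature Markov chains. For smooth random functions, a collapse of the set of critical points is called topological trivialization, see \citet{FL14} and \citet{MS26}. Results on local methods provide descent paths, so they concern the connected components of $M^a$. They do not control the cells of higher dimension, see Example~\ref{ex:sphere}.

Our goal is to settle the fate of the cells of \emph{all} dimensions in the standard random model. Throughout, $T$ is a set of $k\le s$ indices that contains the support of $x^*$. We call $x^*$ \emph{flat} if $|x_j^*|=k^{-1/2}$ for all $j\in T$.

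\begin{assumption}
\label{ass}
The signal $x^*$ is deterministic and $A$ has independent $N(0,1/m)$ entries. As $n\to\infty$,
\[
k\to\infty,\qquad \frac ns\to\infty,\qquad \frac sk\to\beta\in[1,\infty),\qquad \frac{2s\ln(n/s)}{m}\to\gamma\in(0,\infty).
\]
\end{assumption}

We put
\[
\varphi(d)=d-1-\ln d,\qquad J(\beta)=\min_{d>0}\left\{\beta d^2+\varphi(d)\right\},\qquad m^*=\frac{2s\ln(n/s)}{J(\beta)}.
\]
For example, $J(1)=\ln2-\frac14$. The main results are the following.
\begin{itemize}
\item[(i)] \emph{Above $m^*$ no topology persists.} Let $\gamma<J(\beta)$ and $\varepsilon>0$. With high probability there is a single homotopy which contracts $\R^{n,s}$ to $x^*$ and never raises $f$ by more than the factor $1+\varepsilon$, see Theorem~\ref{thm:contract}. In particular, all inclusions $M^a\subset M^{(1+\varepsilon)a}$ are null-homotopic. This holds for any signal. It rests on a deterministic deformation theorem, see Theorem~\ref{thm:def}.
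\item[(ii)] \emph{Below $m^*$ every topology persists.} Let $\gamma>J(\beta)$ and let $x^*$ be flat. With high probability any prescribed finite filtration of simplicial complexes is a homotopy retract of the lower level sets, on intervals of levels that do not depend on $n$, see Theorem~\ref{thm:univ}.
\item[(iii)] \emph{Persistent topology does not imply hardness.} For $J(\beta)<\gamma<\beta$ statement (ii) holds, although SR is solved by a linear program, see Corollary~\ref{cor:lp}.
\end{itemize}
The critical case $\gamma=J(\beta)$ is not treated.

The main obstacle in (i) is that hard thresholding has no continuous approximation, see Remark~\ref{rem:degree}. In a $j$-parameter family of points, $j$ ties can occur simultaneously. Each tie needs an additional non-zero entry, and $j$ can be as large as $s$. We arrange that many ties occur only at points where almost as many entries are about to vanish, see Lemma~\ref{lem:ties}. In (ii) the matrix is random, so the desired complex has to be found among its columns, and no other column may destroy it. We locate a set of columns so atypical that it exhausts a first moment bound. The same bound then controls all other columns.

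Several ingredients come from earlier work. Condition EC3 below is a robust negation of the necessary condition for fixed points in \citet{CT15}. Lemma~\ref{lem:plant} uses a truncated second moment and a planted model, as in \citet{AC08} and \citet{MNSZ22}, followed by concentration as in \citet{Fr90}. A related refinement of the second moment method for sums of Gaussian columns is due to \citet{VT17}. The encoding of a complex by a quadratic form on a simplex goes back to \citet{MS65}.

Section~\ref{sec:contr} introduces contractions and the conditions under which Section~\ref{sec:def} constructs them. Both sections are deterministic. Section~\ref{sec:gauss} proves (i), and Section~\ref{sec:univ} proves (ii) and (iii).

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $I$ for identity matrices, and $(\cdot)_+$ for the entrywise positive part. For an index set $S$, the vectors supported in $S$ form the subspace $\R^S$, the projection of $x$ onto it is $x_S$, and $1_S$ is the indicator vector. We abbreviate $\nabla_Sf=(\nabla f)_S$. The entrywise product is $\odot$. ``With high probability'' (w.h.p.) means with probability tending to one.

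\section{Contractions}
\label{sec:contr}

\begin{definition}[Contraction]
An $\varepsilon$-contraction of SR is a continuous map $H:\R^{n,s}\times[0,1]\to\R^{n,s}$ such that, for all $x$ and $t$,
\[
H(x,0)=x,\qquad H(x,1)=x^*,\qquad f(H(x,t))\le(1+\varepsilon)f(x).
\]
\end{definition}

The restriction of $H$ to $M^a$ is a null-homotopy of the inclusion $M^a\subset M^{(1+\varepsilon)a}$. This inclusion is then trivial on all homotopy groups, and on reduced homology with any coefficients. The existence of a descent path from every point is a much weaker property.

\begin{example}[Descent paths do not suffice]
\label{ex:sphere}
Let $j\ge1$, $n=2j+2$, $s=2j+1$, $x^*=(1,0,\ldots,1,0)$, and
\[
f(x)=\frac12\sum_{i=1}^{j+1}(x_{2i-1}+x_{2i}-1)^2 .
\]
The coordinates $w_i=x_{2i-1}$ identify $M^0$ with the union of the hyperplanes $w_i=0$ and $w_i=1$ in $\R^{j+1}$. This set is connected, and $M^0$ meets every $s$-dimensional coordinate subspace. So every feasible point is joined to $x^*$ by a path along which $f$ does not increase. On the other hand, for $a<\frac12$ the formula $w_i=x_{2i-1}/(x_{2i-1}+x_{2i})$ retracts $M^a$ onto $M^0$. The latter contains the boundary of the unit cube and misses its center. This $j$-sphere cannot be contracted in any $M^a$ with $a<\frac12$.
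\end{example}

\begin{remark}[No continuous thresholding]
\label{rem:degree}
Let $s<n$ and let $R:\R^n\to\R^{n,s}$ be continuous. Then $\langle R(z),z\rangle\le0$, and hence $\|R(z)-z\|\ge1$, for some unit vector $z$. Otherwise $z\mapsto R(z)/\|R(z)\|$ would be homotopic to the identity of the sphere and thus onto. But it misses all vectors with full support.
\end{remark}

To get around Remark~\ref{rem:degree}, we use that on each support the gradient step depends essentially on few parameters. Put $E=A^\top A-I$. For $U\subset T^c$ let $E[U]$ be the principal submatrix of $E$ on $U\cup T$. For $|S|\le s$ let $x^S$ be the minimizer of $f$ on $\R^S$. It is an M-stationary point, and it is unique under EC1 below.

\begin{definition}[Exchange conditions]
Let $C\ge1$ and $\vartheta,\delta,\eta\in(0,1]$, and put $r=\lceil\delta s\rceil$. SR satisfies the exchange conditions with these parameters if $s\le Ck$ and there is an integer $0\le D\le\eta r-3$ such that the following holds for all $U\subset T^c$ and all $S$ with $|U|,|S|\le s$:
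\begin{itemize}
\item[] EC1: $\|E[U]\|^2\le C\max\{|U|,r\}/s$, and all eigenvalues of $I+E[U]$ are at least $1/C$,
\item[] EC2: at most $D$ singular values of $E[U]$ exceed $\eta$,
\item[] EC3: $\displaystyle \frac{\|\nabla_Tf(x^S)\|^2}{k}\ \ge\ (1+\vartheta)\,\frac{\|x^S_{S\setminus T}\|^2}{\max\{|S\setminus T|,r\}}$.
\end{itemize}
\end{definition}

Condition EC3 compares the average gain from inserting a correct index with the average loss from deleting a wrong one.

\section{Deformation}
\label{sec:def}

In this section the exchange conditions are assumed. By EC1, every $v$ with at most $s$ non-zero entries outside $T$ satisfies
\begin{equation}
\label{eq:rip}
C^{-1}\|v\|^2\le\|Av\|^2\le2C\|v\|^2 .
\end{equation}
We construct one continuous descent step on $X=\R^{n,s}\setminus\{x^*\}$. The construction uses $x^*$, so it is not an algorithm.

Fix a small $\zeta>0$, to be chosen last. For $x\in X$ put $h=\|x-x^*\|$ and $\tau=\zeta h$. Define $y$ and $\omega$ by
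\[
y_i=\sign(x_i)(|x_i|-\tau)_+,\quad \omega_i=\min\{1,|x_i|/\tau\}\quad(i\notin T),\qquad y_j=x_j,\quad\omega_j=1\quad(j\in T).
\]
Let $p(x)$ be the number of indices with $0<\omega_i<1$. These entries of $x$ are non-zero, but they vanish in $y$. Hence
\begin{equation}
\label{eq:free}
\|y\|_0\le s-p(x),\qquad \|y-x^*\|\le h .
\end{equation}
The negative gradient and the gradient step at $y$ are
\[
g=-\nabla f(y),\qquad z=y+g=x^*+E(x^*-y).
\]
Let $\Omega=\diag(\omega)$, and let $\widehat E(\omega)$ arise from $\Omega E\Omega$ by applying $\lambda\mapsto\sign(\lambda)(|\lambda|-\eta)_+$ to the eigenvalues. This matrix is a continuous semialgebraic function of $\omega$. Multiplication by $\Omega$ does not increase singular values, so EC2 shows that its rank is at most $D$. Put $\widehat z=x^*+\widehat E(\omega)(x^*-y)$. On $V=T\cup\supp y$ we have $\omega_i=1$, and therefore
\begin{equation}
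\label{eq:zhat}
\|(z-\widehat z)_V\|\le\eta h .
\end{equation}
We rank the indices by the scores
\[
\sigma_i(x)=\widehat z_i^{\,2}/h^2+u_i,
\]
where $u\in(0,\zeta)^n$ is a fixed vector. The scores are positive and continuous on $X$.

\begin{lemma}[Ties]
\label{lem:ties}
For almost every $u$ there is a continuous function $\chi:X\to(0,\zeta]$ with the following property. If $F_1,F_2$ are disjoint index sets, and the scores $\sigma_i(x)$ vary by at most $\chi(x)$ on each of them, then
\[
|F_1|+|F_2|\le p(x)+D+3 .
\]
\end{lemma}

\begin{proof}
We first treat exact ties, using the dimension theory of semialgebraic sets, see \citet{BCR98}. Fix $p$. Consider all $\omega\in[0,1]^n$ that equal one on $T$, have at most $s$ non-zero entries outside $T$, and have at most $p$ entries in $(0,1)$. They form a semialgebraic set of dimension at most $p$. The triples $(\omega,v,\theta)$ with $v$ in the range of $\widehat E(\omega)$ and $\theta>0$ form a semialgebraic set of dimension at most $p+D+1$. The same bound holds for its image $Y_p$ under the map
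\[
(\omega,v,\theta)\mapsto\left((\theta x_i^*+v_i)^2\right)_{i=1}^n .
\]
Note that $\sigma(x)-u\in Y_{p(x)}$ for all $x\in X$.

The vectors that are constant on $F_1$ and constant on $F_2$ form a subspace $Z$ of codimension at least $|F_1|+|F_2|-2$. If $|F_1|+|F_2|>p+D+3$, then the Minkowski difference $Z-Y_p$ has dimension less than $n$. Choose $u$ outside these finitely many null sets. Then the assertion holds for exact ties.

Now fix $x^0\in X$. Take $\chi_0\in(0,\zeta]$ such that distinct scores at $x^0$ differ by more than $3\chi_0$. On a neighborhood of $x^0$ every score changes by less than $\chi_0$, and $p(x)\ge p(x^0)$ because $0<\omega_i<1$ is an open condition. On this neighborhood, scores that differ by at most $\chi_0$ coincide at $x^0$. So the constant $\chi_0$ works there. We glue these constants by a partition of unity. At each point the result is at most one of the constants that are valid at this point.
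\end{proof}

We fix such $u$ and $\chi$. The step will insert about $r$ correct indices and delete about $r'=r+D+3$ wrong ones. The availability of an index is measured by
\[
\mu_j=\min\{1,(2-|y_j|/\tau)_+\}\quad(j\in T),\qquad \mu_i=\min\{1,|y_i|/\tau\}\quad(i\notin T).
\]
Let $q=q(x)$ be the unique solution of
\begin{equation}
\label{eq:qp}
\begin{gathered}
\max\ \sum_{j\in T}\sigma_jq_j-\sum_{i\notin T}\sigma_iq_i-\frac\chi2\|q\|^2\quad\mbox{s.\,t.}\quad 0\le q\le\mu,\\
\sum_{j\in T}q_j=\min\Big\{r,\sum_{j\in T}\mu_j\Big\},\qquad \sum_{i\notin T}q_i=\min\Big\{r',\sum_{i\notin T}\mu_i\Big\}.
\end{gathered}
\end{equation}
The feasible set is a non-empty polytope with a fixed constraint matrix. By the error bound of \citet{Ho52} it varies continuously with $x$. Hence $q$ is continuous. Note that \eqref{eq:qp} splits into one problem on $T$ and one on $T^c$.

Define directions $d$ and weights $w$ by
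\[
\begin{array}{lll}
d_j=g_j,& w_j=\min\{1,|y_j|/\tau\}&(j\in T),\\[2pt]
d_i=-\sign(y_i)\max\{|y_i|,\tau\},& w_i=\mu_i-q_i&(i\notin T).
\end{array}
\]
With $\alpha=\vartheta/100$ and $\rho=\alpha/(4C)$ we set
\[
y'=y+(q\odot d)_{T^c},\qquad \Phi(x)=y+q\odot d+\rho\,w\odot g .
\]
For $i\notin T$ we have $\mu_id_i=-y_i$, so $|q_id_i|\le|y_i|$. Thus $q_id_i$ is continuous also where $y_i=0$, and $y'$ and $\Phi$ are continuous on $X$.

\begin{lemma}[Feasibility]
\label{lem:feas}
For every $x\in X$ the polygonal path through $x$, $y$, $y'$, $\Phi(x)$ lies in $\R^{n,s}$.
\end{lemma}

\begin{proof}
The first two segments are supported in $\supp x$. The last one is supported in
\[
S'=\{i\notin T\mid q_i<\mu_i\}\cup\{j\in T\mid y_j\ne0\mbox{ or }q_j>0\}.
\]
If $\sum_{i\notin T}\mu_i\le r'$, then $S'\subset T$ and we are done. Otherwise $\sum_{i\notin T}q_i=r'$. Let $F_1\subset T$ and $F_2\subset T^c$ consist of the indices with $0<q_i<\mu_i$. By optimality in \eqref{eq:qp}, $\sigma_j-\chi q_j$ is constant on $F_1$, and $\sigma_i+\chi q_i$ is constant on $F_2$. So Lemma~\ref{lem:ties} applies to $F_1,F_2$.

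At least $r'-|F_2|$ indices $i\notin T$ have $q_i=\mu_i>0$. They lie in $\supp y$, but not in $S'$. An index $j\in S'$ with $y_j=0$ belongs to $T$ and has $\mu_j=1$, so either $q_j=1$ or $j\in F_1$. There are at most $r+|F_1|$ such indices. By \eqref{eq:free},
\[
|S'|\le s-p(x)-(r'-r)+|F_1|+|F_2|\le s .\qedhere
\]
\end{proof}

\begin{lemma}[Descent]
\label{lem:desc}
Let $\varepsilon>0$. Suppose that $\delta$ is small enough in terms of $C,\vartheta,\varepsilon$, and that $\eta$ is small enough in terms of $C,\vartheta,\varepsilon,\delta$. Then, for sufficiently small $\zeta$, there is $c\in(0,1)$ such that for all $x\in X$
\[
\max\{f(y),f(y')\}\le(1+\varepsilon)f(x),\qquad f(\Phi(x))\le(1-c)f(x).
\]
\end{lemma}

\begin{proof}
Constants in $O(\cdot)$ depend only on $C$. Constants in $O_*(\cdot)$ may also depend on $n$ and the other parameters, but not on $x$ or $\zeta$. By the choice of $\zeta$, every term $O_*(\zeta)$ can be absorbed in $O(\eta)$. For instance, $f(y)=f(x)+O(\eta)h^2$. We may assume $\eta\le\alpha$ and $4C\delta\le\alpha^2$. Since $r\ge3$, we then have
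\[
r\le2\delta s,\qquad r\le k,\qquad r'\le(1+\alpha)r\le4\delta s .
\]
Put
\[
S=\{i\mid |y_i|\ge\tau\},\qquad F=S\setminus T,\qquad N=T\setminus S,\qquad\kappa=\max\{|F|,r\}.
\]
Then $\mu_i=1$ on $F\cup N$, $w_j=1$ on $S\cap T$, and $w_i=1-q_i$ on $F$.

\emph{1) Quality of the selection.} Let $P=\sum_{j\in T}q_jg_j^2$ and $Q=\sum_{i\in F}q_iz_i^2$. We claim that
\begin{equation}
\label{eq:PQ}
P\ge\frac rk\|g_N\|^2-O(\eta)h^2,\qquad Q\le\frac{r'}{\kappa}\|z_F\|^2+O(\eta)h^2 .
\end{equation}
The set $V_0=\{i\mid\mu_i>0\}$ lies in $V$, and $|y_j|<2\tau$ on $V_0\cap T$. Since $\|g_V\|\le2Ch$ and $\|y_{T^c}\|\le h$, we get $\|z_{V_0}\|=O(h)$. Hence \eqref{eq:zhat} gives
\begin{equation}
\label{eq:score}
\sum_{j\in V_0\cap T}|h^2\sigma_j-g_j^2|+\sum_{i\in V_0\setminus T}|h^2\sigma_i-z_i^2|=O(\eta)h^2 .
\end{equation}
The quadratic term in \eqref{eq:qp} is $O_*(\zeta)$. On $T$, the vector $\frac rk1_N$ can be increased to a feasible one. As the scores are positive, $\sum_{T}q_j\sigma_j\ge\frac rk\sum_N\sigma_j-O_*(\zeta)$. With \eqref{eq:score} this is the bound on $P$. If $|F|\ge r'$, then $\frac{r'}{|F|}1_F$ is feasible on $T^c$, and the bound on $Q$ follows in the same way. If $|F|<r'$, then $q_i\le1\le r'/\kappa$ and the bound is immediate.

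\emph{2) Change of the objective.} The polytope $\{\xi\in[0,1]^n\mid\sum_{i\notin T}\xi_i\le r'\}$ has integral vertices. So $q$ is the mean of a random $\xi\in\{0,1\}^n$ with at most $r'$ ones outside $T$. Put $v=\xi\odot d$ and $e=\rho\,w\odot g$. By EC1, $\|Av\|^2\le(1+\alpha)\|v\|^2$. Using \eqref{eq:rip} for $e\in\R^V$, we obtain
\begin{align*}
2f(y+v+e)&\le2f(y)-2\langle g,v+e\rangle+(1+\alpha)\|Av\|^2+(1+\alpha^{-1})\|Ae\|^2\\
&\le2f(y)-\rho\sum_iw_ig_i^2+\sum_i\xi_i\left((1+3\alpha)d_i^2-2g_id_i\right).
\end{align*}
For $j\in T$ the last bracket equals $-(1-3\alpha)g_j^2$. For $i\in F$ we have $d_i=-y_i=g_i-z_i$, and the bracket equals
\[
z_i^2-g_i^2+3\alpha(z_i-g_i)^2\le(1+6\alpha)z_i^2-(1-6\alpha)g_i^2 .
\]
The remaining indices contribute $O_*(\zeta)h^2$. We take the mean, and use the convexity of $f$ and $1-6\alpha\ge\rho$. This yields
\begin{equation}
\label{eq:step}
2f(\Phi(x))\le2f(x)-\rho\|g_S\|^2-(1-3\alpha)P+(1+6\alpha)Q+O(\eta)h^2 .
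\end{equation}
The same computation with $e=0$ and $v_{T^c}$ in place of $v$ gives $f(y')\le f(x)+Q+O(\eta)h^2$. Since $z_F=(E(x^*-y))_F$, EC1 implies $\|z_F\|^2\le(C\kappa/s+O_*(\zeta))h^2$. So $Q=O(\delta+\eta)h^2$ by \eqref{eq:PQ}. As $h^2\le2Cf(x)$, the first assertion follows.

\emph{3) Comparison with an M-stationary point.} Let $\bar x=x^S$ and $\bar g=-\nabla f(\bar x)$, so that $\bar g_S=0$. We have $\|y-y_S\|=O_*(\zeta)h$, and strong convexity on $\R^S$ gives $\|\bar x-y_S\|\le C\|g_S\|+O_*(\zeta)h$. Moreover,
\[
g-\bar g=A^\top A(\bar x-y),\qquad z_F-\bar x_F=(E(\bar x-y))_F .
\]
By EC1, therefore,
\[
\|g_N-\bar g_N\|^2\le O(1)\|g_S\|^2+O_*(\zeta)h^2,\qquad \|z_F-\bar x_F\|^2\le O(\kappa/s)\|g_S\|^2+O_*(\zeta)h^2 .
\]
We insert this into \eqref{eq:PQ}, using $2|\langle v,v'\rangle|\le\alpha\|v\|^2+\alpha^{-1}\|v'\|^2$ for the cross terms. By EC3, $\|\bar x_F\|^2/\kappa\le\|\bar g_N\|^2/((1+\vartheta)k)$. Hence
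\begin{align*}
(1-3\alpha)P-(1+6\alpha)Q\ \ge\ &\left[(1-3\alpha)(1-\alpha)-\frac{(1+6\alpha)(1+\alpha)^2}{1+\vartheta}\right]\frac rk\|\bar g_N\|^2\\
&-O(\delta/\alpha)\|g_S\|^2-O(\eta)h^2 .
\end{align*}
The square bracket is at least $\vartheta/2-13\alpha\ge\vartheta/4$, and $r/k\ge\delta$. For small $\delta$, \eqref{eq:step} becomes
\begin{equation}
\label{eq:step2}
2f(\Phi(x))\le2f(x)-\frac\rho2\|g_S\|^2-\frac{\vartheta\delta}4\|\bar g_N\|^2+O(\eta)h^2 .
\end{equation}
Finally, $x^*-\bar x$ is supported in $S\cup N$, so that
\[
C^{-1}\|x^*-\bar x\|^2\le\|A(x^*-\bar x)\|^2=\langle\bar g,x^*-\bar x\rangle\le\|\bar g_N\|\,\|x^*-\bar x\| .
\]
It follows that $h\le C\|\bar g_N\|+C\|g_S\|+O_*(\zeta)h$, and thus $h^2\le4C^2(\|\bar g_N\|^2+\|g_S\|^2)$. For small $\eta$, \eqref{eq:step2} shows a decrease by a fixed positive multiple of $h^2\ge f(x)/C$.
\end{proof}

\begin{theorem}[Deformation in all degrees]
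\label{thm:def}
For all $C\ge1$, $\vartheta\in(0,1]$ and $\varepsilon>0$ there are $\delta,\eta\in(0,1)$ such that every SR satisfying the exchange conditions with parameters $C,\vartheta,\delta,\eta$ has an $\varepsilon$-contraction.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:feas}, the polygonal path defines a homotopy $H_0$ in $\R^{n,s}$ from the identity on $X$ to $\Phi$. By Lemma~\ref{lem:desc} and convexity, $f(H_0(x,t))\le(1+\varepsilon)f(x)$. On $\R^{n,s}$ the value $f(x)$ is comparable to $\|x-x^*\|^2$ by \eqref{eq:rip}. Hence $H_0(x^*,t)=\Phi(x^*)=x^*$ is a continuous extension. For $i=0,1,\ldots$ let $H(x,\cdot)$ run through the path $H_0(\Phi^i(x),\cdot)$ during $[1-2^{-i},1-2^{-i-1}]$. On this interval $f(H(x,t))\le(1+\varepsilon)(1-c)^if(x)$. So $H$ extends continuously by $H(x,1)=x^*$.
\end{proof}

\section{Gaussian sensing}
\label{sec:gauss}

From now on Assumption~\ref{ass} is in force. Note that it implies $s=o(m)$. For a positive semidefinite matrix $G$ let
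\[
\Lambda(G)=\tr(G-I)-\ln\det G\in[0,\infty],
\]
which is the sum of $\varphi$ over the eigenvalues. For a subspace $L\subset\R^n$ put $\Lambda(L)=\Lambda(B^\top A^\top AB)$, where the columns of $B$ form an orthonormal basis of $L$. Let $v\perp L$ be a unit vector, and let $P$ be the orthogonal projection onto $AL$. The Schur complement formula gives
\begin{equation}
\label{eq:chain}
\Lambda(L+\R v)=\Lambda(L)+\|PAv\|^2+\varphi\left(\|(I-P)Av\|^2\right).
\end{equation}
In particular, $\Lambda$ is monotone in $L$.

\begin{lemma}[First moment bound]
\label{lem:first}
Fix an integer $j$. W.h.p., uniformly over all $U\subset T^c$ with $|U|\le js$ and all subspaces $L\subset\R^{U\cup T}$ of dimension at most $j$,
\[
\Lambda(L)\le\gamma|U|/s+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to prove this with an arbitrary constant $\xi>0$ in place of $o(1)$. The number of sets $U$ of size $u\le js$ is at most
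\begin{equation}
\label{eq:count}
(en/u)^u\le e^s(n/s)^u=\exp\left(\tfrac m2(\gamma u/s+o(1))\right).
\end{equation}
A fixed submatrix of $A$ with $w$ columns has norm above $1+\sqrt{w/m}+t$ with probability at most $e^{-mt^2/2}$, see \citet{DS01}. So w.h.p.\ the norm of $A$ on all the spaces $\R^{U\cup T}$ is bounded by a constant. We work on this event.

Suppose that $G=B^\top A^\top AB$ has $\Lambda(G)>a:=\gamma|U|/s+\xi$, where $B$ is an orthonormal frame in $\R^{U\cup T}$ with at most $j$ columns. Take $G'$ on the segment from $I$ to $G$ with $\Lambda(G')=a$, and put $\Theta=I-G'^{-1}$. The affine function
\[
l_\Theta(Y)=\tr(\Theta Y)+\ln\det(I-\Theta)
\]
satisfies $l_\Theta(G')=a$ and $l_\Theta(I)=-\Lambda(G'^{-1})\le0$. Hence $l_\Theta(G)\ge a$. Since $\Lambda(G')\le\gamma j+\xi$, the matrix $\Theta$ lies in a fixed compact set on which $I-\Theta$ is positive definite. So there is a deterministic net of $e^{O(s)}$ pairs $(B,\Theta)$, one of which satisfies $l_\Theta(B^\top A^\top AB)\ge a-\xi/2$. For a fixed pair, the Gaussian integral gives
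\[
\mathbb E\exp\left(\tfrac m2\,l_\Theta(B^\top A^\top AB)\right)=1 .
\]
Markov's inequality and \eqref{eq:count} bound the total probability by $\exp(-m\xi/4+o(m))$.
\end{proof}

\begin{theorem}[Contractibility]
\label{thm:contract}
Let $\gamma<J(\beta)$ and $\varepsilon>0$. Then w.h.p.\ SR has an $\varepsilon$-contraction. In particular, w.h.p.\ the inclusions $M^a\subset M^{(1+\varepsilon)a}$ are null-homotopic for all $a\ge0$.
\end{theorem}

\begin{proof}
Fix $\gamma'\in(\gamma,J(\beta))$ and $\vartheta\in(0,1]$ with $1+\vartheta<J(\beta)/\gamma'$. Choose $C\ge2\beta$ such that $\varphi(\lambda)\le\gamma'$ implies $\lambda\ge1/C$ and $(\lambda-1)^2\le C\varphi(\lambda)$. Take $\delta,\eta$ from Theorem~\ref{thm:def}, and let $D=\lceil\gamma'/\varphi(1+\eta)\rceil$. For large $n$ we have $s\le Ck$ and $D\le\eta r-3$. By Lemma~\ref{lem:first}, w.h.p.
\begin{equation}
\label{eq:budget}
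\Lambda(L)\le\gamma'\max\{|U|,r\}/s\le\gamma'
\end{equation}
for all $|U|\le s$ and all $L\subset\R^{U\cup T}$ of dimension at most $D+1$. The case $U=\emptyset$ of the lemma also gives $\|E[\emptyset]\|=o(1)$.

For lines $L$, \eqref{eq:budget} gives EC1. If $D+1$ eigenvalues of $E[U]$ had modulus above $\eta$, their eigenvectors would span a space with $\Lambda\ge(D+1)\varphi(1+\eta)>\gamma'$. This proves EC2.

For EC3 let $\bar x=x^S$, $F=S\setminus T$, $\kappa=\max\{|F|,r\}$ and $t=\|\bar x_F\|$. We may assume $t>0$. Put $v=\bar x_F/t$ and $v'=x^*-\bar x_T$, so that the residual is $\varrho=b-A\bar x=Av'-tAv$. Let $P$ project onto $\R Av'$, and put $c=\|PAv\|$ and $d=\|(I-P)Av\|^2>0$. M-stationarity gives
\[
0=\langle Av,\varrho\rangle=\langle PAv,P\varrho\rangle-td .
\]
Thus $P\varrho\ne0$, and $c^2\ge Rd^2$ for $R=t^2/\|P\varrho\|^2$. By \eqref{eq:chain} and \eqref{eq:budget}, applied to the span of $v'$ and $v$,
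\[
\gamma'\kappa/s\ \ge\ Rd^2+\varphi(d)\ \ge\ \min\{1,R/\beta\}\,J(\beta).
\]
The left-hand side is less than $J(\beta)$. Hence $R\le\beta\gamma'\kappa/(sJ(\beta))$. Since $v'\in\R^T$, we also have
\[
\|P\varrho\|=\frac{|\langle v',\nabla f(\bar x)\rangle|}{\|Av'\|}\le(1+o(1))\|\nabla_Tf(\bar x)\| .
\]
Together these give $t^2/\kappa\le(\gamma'/J(\beta)+o(1))\|\nabla_Tf(\bar x)\|^2/k$, which implies EC3 for large $n$. Theorem~\ref{thm:def} completes the proof.
\end{proof}

The factor $1+\varepsilon$ cannot be replaced by $1$. Almost surely, each of the $\binom{n-k}{s}$ supports of size $s$ in $T^c$ carries a strict local minimizer, and this is an isolated point of its own lower level set.

\begin{remark}[Noise]
Let $b=Ax^*+e$ with an arbitrary vector $e$. The norm of the residual then differs from the noiseless one by at most $\|e\|$. So the same homotopy shows that $M^a\subset M^{a'}$ is null-homotopic whenever $\sqrt{2a'}\ge\sqrt{1+\varepsilon}\,(\sqrt{2a}+\|e\|)+\|e\|$.
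\end{remark}

\section{Universality}
\label{sec:univ}

We begin with a converse to Lemma~\ref{lem:first}. For a matrix $G$ indexed by $\{*,0,\ldots,\ell\}$ and for $V\subset\{0,\ldots,\ell\}$, let $G_V$ be the principal submatrix on $V\cup\{*\}$.

\begin{lemma}[Prescribed Gram matrices]
\label{lem:plant}
Let $\|x^*\|=1$. Let $G$ be a fixed positive definite matrix with $G_{**}=1$, and let $w_0,\ldots,w_\ell$ be integers with $w_v/s\to\theta_v>0$. Suppose that
\begin{equation}
\label{eq:adm}
\Lambda(G_V)\le\gamma\sum_{v\in V}\theta_v\quad\mbox{for all }V\subset\{0,\ldots,\ell\}.
\end{equation}
Then w.h.p.\ there are disjoint sets $W_v\subset T^c$ with $|W_v|=w_v$ such that, for $u_*=x^*$ and $u_v=1_{W_v}/\sqrt{w_v}$, the Gram matrix of $Au_*,Au_0,\ldots,Au_\ell$ is $G+o(1)$.
\end{lemma}

\begin{proof}
For $p\in[0,1]^{\ell+1}$ let $\Pi=\diag(1,p_0,\ldots,p_\ell)$ and $G(p)=I+\Pi^{1/2}(G-I)\Pi^{1/2}$. The eigenvalues of $G(p)$ are bounded and bounded away from zero, uniformly in $p$. Both its trace and its determinant $\det(I+\Pi(G-I))$ are affine in each $p_v$. Hence $\Lambda(G(p))$ is convex in each $p_v$, and \eqref{eq:adm} extends from the vertices to the whole cube:
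\begin{equation}
\label{eq:cube}
\Lambda(G(p))\le\gamma\sum_v\theta_vp_v .
\end{equation}

Take $w=\sum_vw_v$ positions, divided into groups of sizes $w_v$, and one further position $*$. Let $O$ be the matrix whose columns are the normalized indicators of $\{*\}$ and of the groups. On $m\times(w+1)$ matrices we compare two laws. Under $\mathbb P$ the entries are independent $N(0,1/m)$. Under $\mathbb Q$ the rows are independent centered Gaussians with covariance $(I+O(G-I)O^\top)/m$.

Let $B$ be a subset of the $w$ positions, containing the fraction $p_v$ of group $v$. Let $\mathcal L_B$ be the density of $\mathbb Q$ with respect to $\mathbb P$ on the columns $B\cup\{*\}$, and write $\mathcal L$ for the full density. Omitting the groups with $p_v=0$, we have
\[
\ln\mathcal L_B=\tfrac m2\left(\tr\big((I-G(p)^{-1})\widehat G_B\big)-\ln\det G(p)\right).
\]
Here $\widehat G_B$ is the Gram matrix of column $*$ and the normalized sums of the columns of $B$ in each group. Under $\mathbb Q$ it has mean $G(p)$, and a deviation of fixed size has probability exponentially small in $m$, uniformly in $B$. There are $2^w=e^{o(m)}$ sets $B$.

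Put $N=\lfloor(n-k)/w\rfloor$ and fix $\xi>0$. By \eqref{eq:cube}, $\frac m2\Lambda(G(p))\le|B|\ln N+o(m)$. Let $\mathcal G$ be the event that the Gram matrix for the full set of positions is within $\xi$ of $G$, and that
\[
\mathcal L_B\le N^{|B|}e^{\xi m}\quad\mbox{for all }B .
\]
We have shown that $\mathbb Q(\mathcal G)\to1$.

Give each of the $w$ positions its own pool of $N$ indices in $T^c$. For a choice $\psi$ of one index from each pool, let $X_\psi$ consist of $b$ and the chosen columns of $A$. It has law $\mathbb P$. The variable $Z=\sum_\psi\mathcal L(X_\psi)1_{\mathcal G}(X_\psi)$ has mean $N^w\mathbb Q(\mathcal G)$. If $\psi$ and $\psi'$ agree exactly on $B$, integration over the other columns of $X_{\psi'}$ gives
\[
\mathbb E\left[\mathcal L(X_\psi)1_{\mathcal G}(X_\psi)\mathcal L(X_{\psi'})\right]=\mathbb E\left[\mathcal L(X_\psi)1_{\mathcal G}(X_\psi)\mathcal L_B(X_\psi)\right]\le N^{|B|}e^{\xi m}.
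\]
There are at most $N^{2w-|B|}$ such pairs. Thus $\mathbb EZ^2\le2^wN^{2w}e^{\xi m}$. By the Cauchy--Schwarz inequality, $Z>0$ has probability at least $e^{-2\xi m}$ for large $n$.

A vector with independent $N(0,1/m)$ entries is at distance $t$ or more from a set of probability $\pi_0$ with probability at most $e^{-mt^2/4}/\pi_0$, see \citet{Ma91}. So w.h.p.\ the matrix formed by $b$ and the columns of $A$ outside $T$ is within Frobenius distance $4\sqrt\xi$ of one with $Z>0$. A good choice $\psi$ for the latter gives the Gram matrix $G+O(\sqrt\xi)$ for $A$. As $\xi$ was arbitrary, the lemma follows.
\end{proof}

We apply Lemma~\ref{lem:plant} to one large group and $\ell$ small groups. The small groups interact through a symmetric matrix $\Gamma\in[0,1]^{\ell\times\ell}$. For $v,v'\ge1$ let
\begin{equation}
\label{eq:G}
\begin{array}{lll}
G_{**}=1,& G_{*0}=\lambda t_0+(\lambda-1)\theta t_1,& G_{*v}=\sqrt\theta\,(t_1+(\lambda-1)t_0),\\[3pt]
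G_{00}=\lambda,& G_{0v}=(\lambda-1)\sqrt\theta,& G_{vv'}=(I+\theta\Gamma)_{vv'} .
\end{array}
\end{equation}

\begin{lemma}[Saturation]
\label{lem:sat}
Let $\gamma>J(\beta)$. There are $\lambda\in(\frac12,1)$ and $t>t_1>0$ such that $\rho=1-\lambda t^2$ is positive,
\begin{equation}
\label{eq:margin}
t_1^2>\max\{\beta\rho^2,\gamma\rho\},
\end{equation}
and the following holds for each $\ell$, uniformly in $\Gamma$. For all small $\theta>0$ there is $t_0=t+O(\theta)$ such that $G$ is positive definite and satisfies \eqref{eq:adm} for $\theta_0=1-\theta$ and $\theta_1=\ldots=\theta_\ell=\theta$, with equality for $V=\{0,\ldots,\ell\}$.
\end{lemma}

\begin{proof}
The function $\frac{d-1}2-\ln d$ decreases from $\infty$ to $0$ on $(0,1)$. Choose $d$ where it equals $\gamma$, and put
\[
c=\sqrt{(1-d)/2},\qquad\lambda=c^2+d=(1+d)/2,\qquad t=c/\lambda .
\]
Then $\rho=d/\lambda$ and $\gamma=c^2+\varphi(d)>c^2$. For $R=c^2/d^2=t^2/\rho^2$, the convex function $Rx^2+\varphi(x)$ is stationary at $x=d$. So $J(R)=\gamma>J(\beta)$. Since $J$ is increasing, $t^2>\beta\rho^2$. Next, $-\ln d\le(1-d)/\sqrt d$ gives
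\[
\gamma\le(1-d)\left(\frac1{\sqrt d}-\frac12\right)\le\frac{1-d}{2d}<\frac{1-d}{d(1+d)}=\frac{t^2}\rho .
\]
We choose $t_1<t$ so close to $t$ that \eqref{eq:margin} holds and that $c'=c+t_1-t$ satisfies $c'^2<\gamma$.

For $t_0$ near $t$ and small $\theta$, the matrix $G$ is positive definite, and
\[
\Lambda(G)=\lambda-1-\ln(\lambda-\lambda^2t_0^2)+O(\theta).
\]
At $t_0=t$ the main term equals $\gamma$ and has positive derivative. So some $t_0=t+O(\theta)$ gives $\Lambda(G)=\gamma(1-\theta+\ell\theta)$, which is the required equality.

Let $V\subset\{1,\ldots,\ell\}$ have $j$ elements. Schur complements give
\[
\Lambda(G_V)=j\theta c'^2+O(\theta^2),\qquad\Lambda(G_{V\cup\{0\}})=\Lambda(G_{\{0\}})+j\theta\, e^\top G_\circ^{-1}e+O(\theta^2),
\]
where $e=(c',\lambda-1)^\top$ and $G_\circ=\left(\begin{smallmatrix}1&c\\c&\lambda\end{smallmatrix}\right)$. The first formula proves \eqref{eq:adm} for $V$, because $c'^2<\gamma$. For the second, the Cauchy--Schwarz inequality with $e'=(1,-t)^\top$ yields
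\[
e^\top G_\circ^{-1}e\ge\frac{\langle e,e'\rangle^2}{e'^\top G_\circ e'}=\frac{t_1^2}\rho>\gamma .
\]
So deleting $\ell-j\ge1$ small groups from the full set lowers $\Lambda$ by more than $\gamma(\ell-j)\theta$. This proves \eqref{eq:adm} for $V\cup\{0\}$.
\end{proof}

The next lemma shows that SR contains a valley whose floor carries the quadratic form of $\Gamma$. Let $\Sigma\subset\R^\ell$ denote the standard simplex.

\begin{lemma}[Valley]
\label{lem:valley}
Let $\gamma>J(\beta)$, let $x^*$ be flat, and fix $\ell$. There are $c_1,R>0$ with the following property. For every symmetric $\Gamma\in[0,1]^{\ell\times\ell}$ there is a constant $\bar\rho>0$ such that w.h.p.\ there exist continuous maps
\[
\cD:\R^{n,s}\to[0,\infty),\qquad\widehat y:\R^{n,s}\to\R^\ell,\qquad\iota:\Sigma\to\R^{n,s}
\]
which satisfy, uniformly in $x$ and $p$:
\begin{itemize}
\item[(a)] if $\cD(x)\le R$, then $\sum_v\widehat y_v\ge\frac34$ and $2f(x)\ge\bar\rho+c_1\left(\cD(x)+\widehat y_+^\top\Gamma\widehat y_+\right)-o(1)$,
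\item[(b)] $\cD(\iota(p))=o(1)$, $\widehat y(\iota(p))=p+o(1)$, and $2f(\iota(p))\le\bar\rho+\frac12p^\top\Gamma p+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $G$ from Lemma~\ref{lem:sat} and put
\[
\bar Y=t_1\sqrt\theta,\qquad\bar\rho=1-G_{*0}t_0-G_{*1}\bar Y=\rho+O(\theta).
\]
Fix $\theta$ so small that $2\sqrt{\ell\theta}+\ell^2\theta\le\lambda/2$ and $\theta\bar Y^2\le\frac12$, and that
\begin{equation}
\label{eq:gaps}
\bar\rho,\qquad t_0^2-t_1^2,\qquad t_1^2-\beta\bar\rho^2,\qquad t_1^2-\gamma\bar\rho
\end{equation}
are bounded below by a positive number independent of $\Gamma$. From here on constants may depend on $\theta$ and $\ell$, but not on $\Gamma$ or $n$.

Apply Lemma~\ref{lem:plant} with $w_1=\ldots=w_\ell=q=\lfloor\theta s\rfloor$ and $w_0=s-q$. In the formulas below we replace $\theta$ and $\beta$ by $q/s$ and $s/k$. This changes $G$, $\bar Y$ and $\bar\rho$ only by $o(1)$. Let $W=\bigcup_vW_v$, and let $L_0$ be the span of the orthonormal vectors $u_*,u_0,\ldots,u_\ell$. By the equality in Lemma~\ref{lem:sat},
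\begin{equation}
\label{eq:tight}
\Lambda(L_0)=\gamma|W|/s+o(1).
\end{equation}
For $x\in\R^{n,s}$ let $x'=x_{T\cup W}$, $S=\supp x'$ and $\nu=1-|S|/s$.

\emph{1) Columns outside $T\cup W$.} We claim that
\begin{equation}
\label{eq:out}
f(x)\ge e^{-\gamma\nu-o(1)}f(x').
\end{equation}
Suppose $x\ne x'$. Let $v$ be the unit vector in direction $x-x'$. It has at most $\nu s$ non-zero entries. Put $L=L_0+\R x'$, and let $P$ project onto $AL$. Write $\lambda'=\|Av\|^2$ and $d'=\|(I-P)Av\|^2$. Since $\Lambda(L)\ge\Lambda(L_0)$, Lemma~\ref{lem:first}, \eqref{eq:chain} and \eqref{eq:tight} give
\[
\gamma\nu+o(1)\ge\lambda'-1-\ln d'\ge\ln(\lambda'/d').
\]
The ratio $d'/\lambda'$ is the squared sine of the angle between $Av$ and $AL$. As $b-Ax'\in AL$, subtracting a multiple of $Av$ leaves at least this fraction of $\|b-Ax'\|^2$. This is \eqref{eq:out}.

\emph{2) Columns inside $T\cup W$.} Let $v\in\R^{T\cup W}$ be a unit vector orthogonal to $L_0$. By the same three facts, the projection of $Av$ onto $AL_0$ is $o(1)$, and $\|Av\|=1+o(1)$. So on $\R^{T\cup W}$ the quadratic form of $A^\top A$ equals $G$ on $L_0$ plus the identity on the complement of $L_0$, up to $o(1)$ in norm.

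Put $y_v=\langle x,u_v\rangle$ for $v\in\{*,0,\ldots,\ell\}$ and $y=(y_1,\ldots,y_\ell)$. Define
\begin{gather*}
\Delta_0=y_0-t_0,\qquad\Delta_1=\sum_{v\ge1}y_v-\bar Y,\qquad\widehat y=y/\bar Y,\\
z=\bar\rho\,u_*+t_0u_0+\bar Y\sum_{v\ge1}u_v,\qquad\cD(x)=\|x'\|^2-2\langle z,x'\rangle+t_0^2+\bar Y^2 .
\end{gather*}
Both $\widehat y$ and $\cD$ are continuous. The coordinates of $x^*-x'$ along $L_0$ are $\xi=(1-y_*,-y_0,-y)$. For bounded $x'$ we thus have $2f(x')=\|x^*-x'\|^2+\xi^\top(G-I)\xi+o(1)$. Inserting \eqref{eq:G} and expanding around $y_*=\Delta_0=\Delta_1=0$ gives
\begin{equation}
\label{eq:in}
2f(x')=\bar\rho+\cD(x)+\mathcal Q+\theta\,y^\top\Gamma y+o(1),
\end{equation}
where
\[
\mathcal Q=(\lambda-1)\left(\Delta_0^2+2\sqrt\theta\,\Delta_0\Delta_1\right)+2y_*\left(G_{*0}\Delta_0+G_{*1}\Delta_1\right).
\]

\emph{3) Proof of (a).} Let $\alpha_v=|S\cap W_v|/w_v$, $\alpha_*=|S\cap T|/k$ and $e=\|(x-z)_S\|$. Since $x^*$ is flat,
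\[
\cD=e^2+t_0^2(1-\alpha_0)+\theta t_1^2\Big(1-\sum_{v\ge1}\alpha_v\Big)-\bar\rho^2\alpha_* .
\]
With $\nu_0=(1-\theta)(1-\alpha_0)$ and $\nu_*=\alpha_*/\beta$, counting the elements of $S$ gives $\theta\sum_{v\ge1}\alpha_v=\theta+\nu_0-\nu_*-\nu$. Hence
\begin{equation}
\label{eq:D}
\cD=e^2+\Big(\frac{t_0^2}{1-\theta}-t_1^2\Big)\nu_0+(t_1^2-\beta\bar\rho^2)\nu_*+t_1^2\nu .
\end{equation}
By \eqref{eq:gaps}, $\cD\ge0$, and each of $e^2,\nu_0,\nu_*,\nu$ is $O(\cD)$.

Now let $\cD\le\min\{1,\bar Y^2\}$, so that $x'$ is bounded. By the Cauchy--Schwarz inequality,
\[
\left|y_v-\alpha_v\langle z,u_v\rangle\right|\le e\sqrt{\alpha_v}\quad\mbox{for all }v\in\{*,0,\ldots,\ell\}.
\]
It follows that $y_*=O(\cD)$, $|\Delta_0|\le e+O(\cD)$ and $|\Delta_1|\le\sqrt\ell\,e+O(\cD)$. Therefore
\[
\mathcal Q\ge-\left(1-\lambda+2\sqrt{\ell\theta}\right)e^2-O(\cD^{3/2}).
\]
For $v\ge1$ we also have $2\bar Y\ge y_v\ge\bar Y\alpha_v-e\sqrt{\alpha_v}\ge-e^2/(4\bar Y)$. This implies $y^\top\Gamma y\ge y_+^\top\Gamma y_+-\ell^2e^2$. We combine these bounds with \eqref{eq:out} and \eqref{eq:in}. If $\cD$ is so small that $\gamma\nu\le\frac12$, then
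\[
2f(x)\ge\bar\rho+\left[\cD-\left(1-\tfrac\lambda2\right)e^2-\gamma\bar\rho\,\nu\right]+\tfrac\theta2\,y_+^\top\Gamma y_+-O(\cD^{3/2})-o(1).
\]
By \eqref{eq:D} and \eqref{eq:gaps}, the square bracket is at least a positive constant times $\cD$. Moreover, $\sum_v\widehat y_v=1+\Delta_1/\bar Y=1+O(\sqrt\cD)$. So (a) holds for small $R$ and $c_1$.

\emph{4) Proof of (b).} Let $\iota(p)$ agree with $t_0u_0$ on $W_0$ and vanish outside $W$. For $v\ge1$ let its $i$-th entry within $W_v$ be
\[
\frac{\bar Y}{\sqrt q}\,\min\left\{1,\big(p_v(q-\ell)-i+1\big)_+\right\},\qquad i=1,\ldots,q .
\]
This is continuous in $p$, and $\|\iota(p)\|_0\le s-q+\sum_v\lceil p_v(q-\ell)\rceil\le s$. We have $\widehat y=(1-\ell/q)p$ and $y_*=\Delta_0=0$, so $\mathcal Q=0$. All but at most $\ell$ non-zero entries agree with those of $z$, and $\nu\le\ell/s$. Thus $\cD=o(1)$ by \eqref{eq:D}. Now \eqref{eq:in} gives $2f(\iota(p))=\bar\rho+\theta\bar Y^2p^\top\Gamma p+o(1)$.
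\end{proof}

\begin{theorem}[Universality]
\label{thm:univ}
Let $\gamma>J(\beta)$ and let $x^*$ be flat. Let $K_1\subset\ldots\subset K_N$ be a filtration of a finite simplicial complex by non-empty subcomplexes. There are levels
\[
0<a_1<a_1'<a_2<a_2'<\ldots<a_N<a_N',
\]
independent of $n$, such that w.h.p.\ there exist continuous maps $\iota:K_N\to M^{a_N}$ and $\pi:M^{a_N'}\to K_N$ with
\[
\iota(K_j)\subset M^{a_j},\qquad\pi(M^{a_j'})\subset K_j\qquad(j=1,\ldots,N),
\]
for which $\pi\circ\iota$ is homotopic to the identity through maps that preserve every $K_j$.
\end{theorem}

\begin{proof}
After a barycentric subdivision, a set of vertices spans a simplex of $K_j$ exactly if they belong to $K_j$ and are pairwise adjacent in $K_N$. Number the vertices $1,\ldots,\ell$ and realize $K_N$ as a subcomplex of $\Sigma$. Take $c_1,R$ from Lemma~\ref{lem:valley}, and choose $\epsilon\in(0,\frac12)$ with
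\[
3\epsilon/c_1<\min\{R,1/(4\ell^2)\}.
\]
Put $g_j=\epsilon^{N+1-j}$ for $j=1,\ldots,N+1$. For $v\ne v'$ let $\Gamma_{vv'}=0$ if $v,v'$ are adjacent, and $\Gamma_{vv'}=1$ otherwise. Let $\Gamma_{vv}=g_j$, where $K_j$ is the first complex containing $v$. Apply Lemma~\ref{lem:valley} to $\Gamma$, and set
\[
2a_j=\bar\rho+g_j,\qquad2a_j'=\bar\rho+2g_j .
\]
For $p\in K_j$ we have $p^\top\Gamma p\le g_j$. So $\iota(K_j)\subset M^{a_j}$ for large $n$ by (b).

If $x\in M^{a_j'}$ and $\cD(x)\le R$, then (a) gives, for large $n$,
\begin{equation}
\label{eq:near}
\cD(x)+\widehat y_+^\top\Gamma\widehat y_+\le3g_j/c_1<g_{j+1}\min\{R,1/(4\ell^2)\}.
\end{equation}
In particular, $\cD$ does not take the value $R$ on $M^{a_N'}$. Hence $\mathcal N=\{x\in M^{a_N'}\mid\cD(x)\le R\}$ is open and closed in $M^{a_N'}$. Let $\pi$ map its complement to a vertex of $K_1$. On $\mathcal N$ define
\[
\pi_v(x)=\frac{(\widehat y_v-\frac1{2\ell})_+}{\sum_{v'}(\widehat y_{v'}-\frac1{2\ell})_+}.
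\]
The denominator is at least $\frac14$ by (a), so $\pi$ is continuous.

Let $x\in\mathcal N\cap M^{a_j'}$, and suppose that $\pi_v(x)$ and $\pi_{v'}(x)$ are positive, where $v=v'$ is allowed. Then \eqref{eq:near} forces $\Gamma_{vv'}<g_{j+1}\le1$. So the support of $\pi(x)$ consists of pairwise adjacent vertices of $K_j$, and $\pi(x)\in K_j$. Finally, (b) shows that $\iota(p)\in\mathcal N$ and that $\pi(\iota(p))$ is supported in $\supp p$. The straight line homotopy from $\pi\circ\iota$ to the identity therefore preserves every simplex.
\end{proof}

Thus the homology of $K_j$ is a direct summand of the homology of $M^a$ for every $a\in[a_j,a_j']$, compatibly with all inclusions. Persistent classes occur in every fixed degree, and torsion of any order occurs in every fixed positive degree. Every finitely presented group is a persistent retract of the fundamental group of a component of a lower level set. Taking a non-contractible $K_1$ shows that w.h.p.\ no $\varepsilon$-contraction exists for $\varepsilon<a_1'/a_1-1$. So the threshold in Theorem~\ref{thm:contract} is sharp.

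We close by comparing this with the computational difficulty of SR.

\begin{corollary}[Universal but easy]
\label{cor:lp}
For every $\beta\ge1$ the interval $J(\beta)<\gamma<\beta$ is non-empty. For such $\gamma$ and flat $x^*$ the conclusion of Theorem~\ref{thm:univ} holds, and w.h.p.\ a linear program finds a global minimizer of SR.
\end{corollary}

\begin{proof}
At $d=1$ the function $\beta d^2+\varphi(d)$ has value $\beta$ and positive derivative. Hence $J(\beta)<\beta$. If $\gamma<\beta$, then $m\ge(2+\xi)k\ln(n/k)$ for some $\xi>0$ and all large $n$. Under this condition, and for $n/k\to\infty$, w.h.p.\ $x^*$ is the unique minimizer of the $\ell_1$-norm on $\{x\mid Ax=b\}$, see \citet{CRPW12}. It solves SR because $f(x^*)=0$.
\end{proof}

\end{document}
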